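# Graph Feedback Bandits with Hidden Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandits with graph feedback when the graph is never shown: the learner sees only the losses revealed by the arm it pulls. Such side observations are known to be worthless if the graph may change in every round. We determine their value as a function of the number $S$ of changes.

For a fixed undirected graph with independence number $\alpha$, a simple algorithm without importance weights has regret $O(\sqrt{\alpha T\log K})$. This is the rate for a known graph, and it holds even when the number of arms $K$ far exceeds the horizon $T$. For changing directed graphs and $K\ge T$, the minimax regret is, up to logarithmic factors,

$$\min\{T,\ \sqrt{\alpha T}+\alpha S\}\qquad\text{and}\qquad\min\{T,\ \sqrt{\alpha T}\,(1+S)^{1/4}+\alpha S\}$$

against oblivious and adaptive adversaries respectively. Finally, for ballooning bandits with $\epsilon$-similar arms and bounded losses, we obtain regret $O(\sqrt{T/\epsilon}\,\log T)$ for every distribution of the means. When the graph is hidden, this is optimal up to the logarithm.

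## 1 Introduction

In a multi-armed bandit problem, a learner pulls one of $K$ arms in each of $T$ rounds and competes with the best arm. The optimal regret has order $\sqrt{KT}$, so nothing can be learned once $K\ge T$. Side observations remove this obstacle. If a pull also reveals the losses of the arm's neighbors in a graph with independence number $\alpha$, the regret falls to $\tilde O(\sqrt{\alpha T})$, with only logarithmic dependence on $K$ (Mannor and Shamir, 2011; Alon et al., 2017).

Qi et al. (2024) use side observations to handle platforms on which answers or reviews keep arriving. They join two arms when their means are close. A platform is unlikely to know such a graph. It learns which items a displayed item says something about only by displaying it.

This is a serious difficulty for adversarial losses. Standard algorithms divide each observed loss by the probability of observing it, and that probability depends on the neighborhoods of arms that were not pulled. Cohen et al. (2016) proved that hidden graphs can force regret $\Omega(\sqrt{KT})$ even when $\alpha=O(1)$. Their graph, however, is redrawn in every round. For a fixed graph one can first pull every arm once, but this costs $K$ and fails exactly when side observations are most needed.

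We ask how much a hidden graph helps when arms are too numerous to try. Our contributions are the following.

1. **A fixed graph need not be known.** Carry-Hedge (C-Hedge) runs exponential weights on a discounted copy of the last observed loss of each arm. Its regret is $O(\sqrt{\alpha T\log K})$ on undirected graphs, with an extra $\sqrt{\log T}$ on directed graphs. The guarantee holds with high probability against adaptive adversaries. It extends to random graphs with unknown edge probabilities and to unknown $\alpha$.

2. **Against an oblivious adversary, each change costs about $\alpha$.** Replay-Hedge (R-Hedge) has regret $\tilde O(\sqrt{\alpha T}+\alpha S)$ without knowing $S$, and we prove a matching lower bound. So $\sqrt{T/\alpha}$ changes are essentially free, while $T/\alpha$ changes already make side observations useless.

3. **An adaptive adversary is polynomially stronger.** Its minimax regret is $\tilde\Theta(\sqrt{\alpha T}(1+S)^{1/4}+\alpha S)$, capped at $T$, and Mixed-Hedge (M-Hedge) attains it. For $K=T$, $\alpha=2$ and $S=\sqrt T$, the two adversaries give the rates $T^{1/2}$ and $T^{5/8}$.

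4. **Ballooning bandits need neither the graph nor a gap assumption.** A variant of C-Hedge has regret $\tilde O(\sqrt{\alpha T})$ for every distribution of the means and every hidden graph. For similar arms, the bound is tight up to one factor $\log T$.

## 2 Related Works

Known graphs are treated by Mannor and Shamir (2011), Kocák et al. (2014) and Alon et al. (2017). Neu (2015) and Luo et al. (2023) give high-probability bounds. Eldowa et al. (2023), Chen et al. (2024) and Kocák and Carpentier (2023) sharpen the rates. All these algorithms use the graph before or after each pull.

The closest work is Cohen et al. (2016). Besides their lower bound, they obtain $\tilde O(\sqrt{\alpha T})$ for stochastic losses by sampling among arms not yet observed. We borrow that sampling step, and their idea of hiding an arm exactly when its loss is low. Kocák et al. (2016) handle Erdős–Rényi observations of unknown density. Esposito et al. (2022) handle general unknown edge probabilities, but begin by pulling all arms in turn. To our knowledge, no earlier bound for general hidden graphs and adversarial losses is nontrivial when $K\ge T$.

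Replacing a missing loss by the last observed one is the "counting asleep times" estimator of Neu and Valko (2014), a relative of geometric resampling (Neu and Bartók, 2013). There it compensates for an unknown but fixed availability probability. Here the unknown probability moves with the learner, and we correct for this by a discount that plays the role of implicit exploration (Kocák et al., 2014). We also use fixed share (Herbster and Warmuth, 1998), the stability argument for delayed feedback (Cesa-Bianchi et al., 2016), and moment matching as in support size estimation (Wu and Yang, 2019).

Oblivious and adaptive adversaries are known to differ when one algorithm must adapt to an unknown number of comparator switches (Marinov and Zimmert, 2021; Qian and Wei, 2026; Zhang, 2026). Our separation concerns ordinary regret with all parameters known.

Ballooning bandits were introduced by Ghalme et al. (2021), who need the best arm to arrive early. Qi et al. (2024) assume instead i.i.d. means and similarity feedback, and Qi et al. (2025) treat hidden graphs. Their D-UCB has linear regret for uniformly distributed means. Their bound for C-UCB grows with the inverse square of the smallest gap between two arms, and this gap is at most $1/(T-1)$ for means in $[0,1]$.

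## 3 Problem Formulation

### 3.1 Graph Feedback with Hidden Graphs

Let $K,T\ge2$. In round $t$, the adversary chooses losses $\ell_t\in[0,1]^K$ and a directed graph $G_t$ on the arms with all self-loops. Without seeing either, the learner pulls an arm $i_t$. It then observes the pairs $(i,\ell_t(i))$ for $i\in N_t(i_t)$, where $N_t(a)=\{i:a\to i\text{ in }G_t\}$. The regret of a policy $\pi$ is

$$R_T^\pi=\max_i\ \mathbb E\Big[\sum_{t=1}^T\ell_t(i_t)-\ell_t(i)\Big].$$

A set of arms is independent if no edge, in either direction, joins two distinct members. We assume that every $G_t$ has independence number at most $\alpha$, and that $G_{t+1}\ne G_t$ for at most $S$ values of $t$.

An *oblivious* adversary fixes all losses and graphs in advance. An *adaptive* adversary may use the earlier pulls. Their minimax regrets are denoted by $R^{\rm obl}$ and $R^{\rm ada}$. We write $\mathbb E_t$ for expectation given the past, $\ell_t$ and $G_t$. Logarithms are natural unless a base is shown.

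### 3.2 Ballooning Bandit Setting

Here arm $t$ arrives in round $t$, so the available set is $K(t)=\{1,\dots,t\}$. The mean losses $\mu(1),\dots,\mu(T)$ are i.i.d. from an unknown law $\mathcal P$ on $[0,1]$. A hidden graph on all $T$ arms is fixed in advance and may depend on the means. Given the means and the graph, losses lie in $[0,1]$ and are independent across rounds. A pull reveals the neighbors that have arrived. The regret is

$$R_T^\pi(\mathcal P)=\mathbb E\Big[\sum_{t=1}^T\mu(i_t)-\min_{i\in K(t)}\mu(i)\Big].$$

In the *similar arms* model, $i$ and $j$ are joined exactly when $|\mu(i)-\mu(j)|<\epsilon$, where $\epsilon\le1$. Then $\alpha\le1+1/\epsilon$.

## 4 Stationary Environments

We begin with the graph inequalities used throughout. They are standard consequences of the Caro–Wei argument.

**Proposition 4.1.** *Let $G$ have self-loops and independence number at most $\alpha$. Let $p$ be a distribution on the arms, let $P(i)=\sum_{a\to i}p(a)$, and let $x>0$. With sums over the support of $p$:*

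- *(a) if $G$ is undirected, then $\sum_i p(i)/P(i)\le\alpha$;*
- *(b) $\sum_i p(i)P(i)\ge1/(2\alpha)$;*
- *(c) $p(\{i:P(i)\le x\})\le2\alpha x$;*
- *(d) $\sum_i p(i)/(P(i)+x)\le2\alpha\log(1+1/x)$.*

In this section the feedback structure is fixed, and the losses are chosen adaptively. We also allow random observations. There is an unknown matrix $g$ with $g(i,i)=1$ such that, given the past, $\ell_t$ and $i_t=a$, arm $i$ is revealed with probability $g(a,i)$. A fixed graph is a 0–1 matrix. With $P(i)=\sum_ap(a)g(a,i)$, put

$$A=\max\Big\{1,\ \sup_p\sum_i\frac{p(i)}{P(i)+1/T}\Big\}\le T.$$

By Proposition 4.1, $A\le\alpha$ for undirected graphs and $A\le2\alpha\log(1+T)$ for directed graphs. In general, $A\le2(\alpha_\theta/\theta)\log(1+T)$ for every $\theta\in(0,1]$, where $\alpha_\theta$ is the independence number of the graph $\{g\ge\theta\}$.

### 4.1 Carry-Hedge

An arm that is observed with probability $P$ waits about $1/P$ rounds for its next observation. Charging its last observed loss during the wait therefore applies the importance weight without computing it.

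> **Algorithm 1: C-Hedge.** Input: $\eta$. Start with $p_1$ uniform and $m_1=0$. In round $t$:
>
> 1. Pull $i_t\sim p_t$.
> 2. Set $z_t(i)=\ell_t(i)$ if $i$ is revealed, and $z_t(i)=m_t(i)$ otherwise.
> 3. Set $m_{t+1}=e^{-4\eta}z_t$ and $p_{t+1}(i)\propto p_t(i)e^{-\eta m_t(i)}$.

#### 4.1.1 Regret Analysis of Carry-Hedge

**Theorem 4.2.** *Let $\eta\in[1/T,1/2]$ and $\delta\in(0,1)$. Against any adaptive adversary, with probability at least $1-\delta$, C-Hedge satisfies*

$$\max_i\sum_{t=1}^T\big(\ell_t(i_t)-\ell_t(i)\big)\le\frac{3\log(6K/\delta)}\eta+15\eta AT.$$

**Corollary 4.3.** *With $\eta$ tuned, C-Hedge has expected regret $O(\sqrt{AT\log K})$. A restarted version that knows nothing about $g$ has regret $O\big(\sqrt{AT\log(K\log(2T)/\delta)}\big)$ with probability at least $1-\delta$.*

**Proof sketch.** The carried values lie in $[0,1]$, so each observation probability $P_t(i)$ moves by a factor $e^{O(\eta)}$ per round. The discount absorbs this drift. The potential $m_t(i)/P_t(i)$ then shows that no arm is overcharged. The potential $\sum_ip_t(i)m_t(i)/P_t(i)$ shows that the learner is undercharged by only $O(\eta A)$ per round. The full proof is in Appendix C.

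For $\alpha$ disjoint cliques of equal size and large $T$, the minimax regret with a known graph has order $\sqrt{\alpha T\log(1+K/\alpha)}$ (Chen et al., 2024). Our undirected bound matches this up to a constant when $K\ge\alpha^2$.

## 5 Changing Environments

We now return to the model of Section 3.1. The main result is the following.

**Theorem 5.1.** *Let $K\ge T$ and $2\le\alpha\le K$. Up to factors $O(\log^4(KT))$ in each direction,*

$$R^{\rm obl}\asymp\min\{T,\sqrt{\alpha T}+\alpha S\},\qquad R^{\rm ada}\asymp\min\{T,\sqrt{\alpha T}(1+S)^{1/4}+\alpha S\}.$$

It follows from Theorems 5.2–5.4. The upper bounds hold for every $K$, and the algorithms run in polynomial time.

### 5.1 Lower Bounds

**Theorem 5.2.** *There is a universal $c>0$ such that, for $K\ge T$ and $2\le\alpha\le K$:*

- *(a) $R^{\rm obl}\ge c\min\{T,\sqrt{\alpha T}\}$;*
- *(b) $R^{\rm obl}\ge c\min\{T,\alpha S\}/\log^4(KT)$;*
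- *(c) $R^{\rm ada}\ge c\sqrt{\alpha T}\,S^{1/4}$ if $40\alpha S^{3/2}\le T$.*

If the condition in (c) fails, then $\sqrt{\alpha T}S^{1/4}=O(\alpha S)$, so (b) covers that term.

**Proof sketch.** For (b), one arm is sometimes invisible for a whole block of about $\alpha$ rounds, and it has low loss only then. Moment matching makes its visibility pattern look like that of any other arm.

For (c), the adversary makes each arm expensive after its first pull. First pulls are cheap, but changes of the graph keep them uninformative. Repeated pulls are informative, but detecting a gap $\Delta$ takes about $\Delta^{-2}$ of them. The two costs balance at $\Delta\approx S^{-1/2}$. The full proof is in Appendix D.

### 5.2 Replay-Hedge

R-Hedge finds a few arms that together observe most of its distribution, and pulls them again at random times in the next block. A secret target $u$ ensures that every arm pulled in the search has exactly the learner's distribution.

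Let $\lambda=\log(1+T)$, $n=\lceil2\alpha\lambda\rceil$ and $\eta=\min\{1/(6n\lambda),\sqrt{\log K/(nT\lambda)}\}$.

> **Algorithm 2: R-Hedge.** Split time into blocks of $2n$ rounds. Start with $q_1$ uniform. In block $b$:
>
> 1. Draw a uniformly random injection $\tau_b$ from $\{1,\dots,n\}$ to the rounds of the block. The other $n$ rounds are search rounds.
> 2. *Search.* Draw $u\sim q_b$ and let $U_{b,1}$ contain all arms. In the $j$-th search round, if $u\in U_{b,j}$, pull $a_{b,j}\sim q_b(\cdot\mid U_{b,j})$ and remove the revealed arms to obtain $U_{b,j+1}$. Otherwise pull $a_{b,j}=u$ and keep $U_{b,j+1}=U_{b,j}$.
> 3. *Replay.* In round $t=\tau_b(j)$, pull $a_{b-1,j}$. For each revealed $i\in U_{b-1,j}\setminus U_{b-1,j+1}$, set
> $$\hat L_b(i)=\frac{2n\,\ell_t(i)}{q_{b-1}(U_{b-1,j})+1/T}.$$
> All other entries of $\hat L_b$ are zero. In block 1, replay arbitrary arms and set $\hat L_1=0$.
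> 4. Set $q_{b+1}(i)\propto q_b(i)e^{-\eta\hat L_b(i)}$.

#### 5.2.1 Regret Analysis of Replay-Hedge

**Theorem 5.3.** *Against an oblivious adversary, simultaneously for all $S$, R-Hedge satisfies*

$$R_T^\pi=O\big(\sqrt{\alpha T\log K}\,\log T+\alpha S\log T\big).$$

**Proof sketch.** No estimate exceeds the true block loss in expectation. The estimates are nearly unbiased unless the graph changes between the search and the replay, so each change spoils at most two blocks. The full proof is in Appendix E.

### 5.3 Mixed-Hedge

An adaptive adversary can make replays expensive. It can also hide an arm so that an old loss is carried for too long. M-Hedge therefore carries losses only for frequently observed arms, and only for $H$ rounds. It uses rare replays for the remaining arms, whose total weight is small.

Let $\rho=\sqrt{\alpha T}(1+S)^{1/4}+\alpha S$. We may assume $\rho\le T/2$. Let $h^*$ be the power of two in $[\rho,2\rho)$, and set

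$$\Lambda=\log(5KT^5),\qquad\gamma=\rho/T,\qquad H=\lfloor\rho/(1+S)\rfloor,$$

$$n=\lceil130\alpha\Lambda\rceil,\qquad D=n(1+\log_2h^*),\qquad\eta=\frac{\log2}{4h^*+2D\Lambda/\gamma}.$$

> **Algorithm 3: M-Hedge.** Start with $p_1$ uniform and $m_1=0$. In round $t$:
>
> 1. Set $w_t(i)=1$ if at least $18\Lambda$ of the previous $H$ rounds were free rounds (Step 4) that revealed $i$. Otherwise set $w_t(i)=0$.
> 2. For each $h=1,2,4,\dots$ up to $\min\{h^*,t-1\}$, scan the free rounds of $[t-h,t-1]$ in order. Keep a round if its pulled arm was not revealed by an earlier kept round of this scan. Stop after $n$ kept rounds.
> 3. Put the arms pulled in kept rounds into $D$ slots, padding arbitrarily. The *witness* of arm $i$ is the slot of a kept round that revealed $i$, taken from the smallest $h$ for which one exists.
> 4. With probability $\gamma$, pull the arm in a uniformly random slot. Otherwise the round is *free*: pull $i_t\sim p_t$.
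> 5. Set $c_t(i)=(D/\gamma)(1-w_t(i))\ell_t(i)$ if the witness of $i$ was chosen and revealed $i$, and $c_t(i)=0$ otherwise. With $\hat\ell_t=m_t+c_t$, set $p_{t+1}(i)\propto p_t(i)e^{-\eta\hat\ell_t(i)}$.
> 6. Set $z_t(i)=w_t(i)\ell_t(i)$ if the round is free and reveals $i$, and $z_t(i)=m_t(i)$ otherwise.
> 7. If some arm has $z_t(i)>0$ although no free round in $(t-H,t]$ revealed it, *reset* the whole vector: $m_{t+1}=0$. Otherwise set $m_{t+1}=e^{-4\eta}z_t$.

#### 5.3.1 Regret Analysis of Mixed-Hedge

**Theorem 5.4.** *Against an adaptive adversary, M-Hedge satisfies $R_T^\pi=O(\rho\log^4(KT))$.*

**Proof sketch.** Up to logarithms, the arms with $w_t(i)=0$ have weight $\alpha/H$, and the regret is at most

$$\frac1\eta+\eta\alpha T+\frac{\eta\alpha^2T}{\gamma H}+\gamma T+SH+\alpha S.$$

The first, third, fourth and fifth terms have product $\alpha^2T^2S$, which explains the fourth root. The full proof is in Appendix F.

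## 6 Ballooning Environments

### 6.1 Carry-Hedge for Ballooning Setting

A new arm enters with carried value zero. The only other change to Algorithm 1 is the update

$$p_{t+1}(i)=(1-\sigma)\frac{p_t(i)e^{-\eta m_t(i)}}{\sum_ap_t(a)e^{-\eta m_t(a)}}+\frac{\sigma}{|K(t+1)|},\qquad i\in K(t+1),\tag{1}$$

where $\sigma=T^{-2}$, $p_t$ vanishes outside $K(t)$, and $K(T+1)=K(T)$.

**Theorem 6.1.** *Suppose that $A\le\bar A\le T$ almost surely, and let $\eta=\min\{1/2,\log(eT)/\sqrt{\bar AT}\}$. For every $\mathcal P$,*

$$R_T^\pi(\mathcal P)=O\big(\sqrt{\bar AT}\,\log T\big).$$

*In particular, the regret with similar arms is $O(\sqrt{T/\epsilon}\,\log T)$.*

### 6.2 Lower Bound for Similar Arms

**Theorem 6.2.** *There are universal $c,C>0$ such that, for $\epsilon\le1/4$ and $T\ge C/\epsilon$, some law $\mathcal P$ forces $R_T^\pi(\mathcal P)\ge c\sqrt{T/\epsilon}$ on every policy that is not shown the graph.*

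Both theorems are proved in Appendix G.

## 7 Conclusion

A fixed hidden graph gives the same rates in $\alpha$, $K$ and $T$ as the standard algorithms for a known graph. The impossibility result for hidden graphs comes from their changes, whose cost we have determined for both kinds of adversary. Our lower bounds for changing graphs use directed graphs and $K\ge T$. The exact rates for undirected changing graphs and for few arms remain open, as do the logarithmic factors.

## References

- N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*, 2017.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- N. Cesa-Bianchi, C. Gentile, Y. Mansour, A. Minora. Delay and cooperation in nonstochastic bandits. *COLT*, 2016.
- H. Chen, Y. He, C. Zhang. On interpolating experts and multi-armed bandits. *ICML*, 2024.
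- A. Cohen, T. Hazan, T. Koren. Online learning with feedback graphs without the graphs. *ICML*, 2016.
- K. Eldowa, E. Esposito, T. Cesari, N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. *NeurIPS*, 2023.
- E. Esposito, F. Fusco, D. van der Hoeven, N. Cesa-Bianchi. Learning on the edge: Online learning with stochastic feedback graphs. *NeurIPS*, 2022.
- G. Ghalme, S. Dhamal, S. Jain, S. Gujar, Y. Narahari. Ballooning multi-armed bandits. *Artificial Intelligence*, 2021.
- M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- T. Kocák, A. Carpentier. Online learning with feedback graphs: The true shape of regret. *ICML*, 2023.
- T. Kocák, G. Neu, M. Valko, R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.
- T. Kocák, G. Neu, M. Valko. Online learning with Erdős–Rényi side-observation graphs. *UAI*, 2016.
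- H. Luo, H. Tong, M. Zhang, Y. Zhang. Improved high-probability regret for adversarial bandits with time-varying feedback graphs. *ALT*, 2023.
- S. Mannor, O. Shamir. From bandits to experts: On the value of side-observations. *NeurIPS*, 2011.
- T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- G. Neu, G. Bartók. An efficient algorithm for learning with semi-bandit feedback. *ALT*, 2013.
- G. Neu, M. Valko. Online combinatorial optimization with stochastic decision sets and adversarial losses. *NeurIPS*, 2014.
- H. Qi et al. Graph feedback bandits with similar arms. *UAI*, 2024. arXiv:2405.11171.
- H. Qi et al. Graph feedback bandits on similar arms: With and without graph structures. arXiv:2501.14314, 2025.
- J. Qian, C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
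- Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

# Appendix

## A Facts and Lemmas

**Lemma A.1 (exponential weights).** *Apply update (1) to nonnegative vectors $x_t$ in place of $m_t$, with $\sigma\in[0,1/2]$. For any arm $i$ available in round $r$,*

$$\sum_{t=r}^s\big(\langle p_t,x_t\rangle-x_t(i)\big)\le\frac{\log(1/p_r(i))+2\sigma(s-r+1)}\eta+\frac\eta2\sum_{t=r}^s\langle p_t,x_t^2\rangle.$$

*Proof.* Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have

$$\log\frac{p_{t+1}(i)}{p_t(i)}\ge-2\sigma-\eta x_t(i)+\eta\langle p_t,x_t\rangle-\frac{\eta^2}2\langle p_t,x_t^2\r$$

for each $t$. Sum over $t$ and use $p_{s+1}(i)\le1$. ∎

**Lemma A.2 (Chernoff bounds).** *Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. On a fixed interval, each of the inequalities $\sum X_t\le2\sum\bar X_t+\Lambda$ and $\sum X_t\ge\frac12\sum\bar X_t-\Lambda$ fails with probability at most $e^{-\Lambda}$.*

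*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Apply Markov's inequality to the resulting supermartingales. ∎

**Lemma A.3 (Auer et al., 2002).** *With $k\ge2$ arms and bandit feedback, the minimax regret against an oblivious adversary is at least $\frac1{20}\min\{T,\sqrt{kT}\}$.*

We also use Ville's inequality: a nonnegative supermartingale that starts at most at $a$ ever exceeds $a/\delta$ with probability at most $\delta$.

## B Proof of Proposition 4.1

(a) Give each arm in the support an independent exponential clock of rate $p(i)$. Arm $i$ rings before all its neighbors with probability $p(i)/P(i)$. The arms that do so form an independent set.

(b) Define $\bar P$ in the same way for the symmetrized graph. By (a) and Cauchy–Schwarz, $\sum_ip(i)\bar P(i)\ge1/\alpha$. The left side is at most $2\sum_ip(i)P(i)$.

(c) Let $B=\{i:P(i)\le x\}$ have positive mass. Applying (b) to $p(\cdot\mid B)$ gives $x/p(B)\ge1/(2\alpha)$.

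(d) By (c), when $I\sim p$, the variable $P(I)$ stochastically dominates the uniform law on $[0,1/(2\alpha)]$. Integrate $y\mapsto1/(y+x)$ against this law. ∎

## C Proofs of Theorem 4.2 and Corollary 4.3

For later use, we allow update (1) with any $\sigma\in[0,\eta^2]$ and a growing set of arms. Let $P_t(i)=\sum_ap_t(a)g(a,i)$ and $Q_t=P_t+\eta$. Since $m_t(i)\in[0,1]$ and $\eta\le1/2$, every available arm satisfies

$$p_{t+1}(i)\ge e^{-2\eta}p_t(i),\qquad e^{-2\eta}Q_t(i)\le Q_{t+1}(i)\le e^\eta Q_t(i).\tag{2}$$

The last inequality uses $P_{t+1}\le e^\eta P_t+\sigma$ and $\sigma\le\eta(e^\eta-1)$.

**Lemma C.1.** *Fix an arm $i$ available in round $r$. With probability at least $1-\delta$, for all $s\ge r$,*

$$\sum_{t=r}^s\big(m_t(i)-\ell_t(i)\big)\le\frac{\log(2/\delta)}\eta+2\eta(s-r+1).$$

*Proof.* Drop the argument $i$. Put $x_t=m_t/Q_t$, $d_t=\ell_t-m_t\in[-1,1]$ and $\kappa=e^{-2\eta}$. By (2), $x_{t+1}\le\kappa z_t/Q_t$. Hence

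$$\mathbb E_tx_{t+1}\le\kappa\,\frac{P_t\ell_t+(1-P_t)m_t}{Q_t}\le\kappa\big(d_t+(1+\eta)x_t\big).$$

It follows that

$$e^{-\eta d_t}\,\mathbb E_t[1+\eta x_{t+1}]\le e^{-\eta(1-\kappa)d_t}+e^\eta\kappa(1+\eta)\,\eta x_t\le e^{2\eta^2}(1+\eta x_t).$$

So $(1+\eta x_{s+1})\exp\big(-\sum_{t=r}^s(\eta d_t+2\eta^2)\big)$ is a supermartingale. It starts at $1+\eta x_r\le2$, and Ville's inequality gives the claim. ∎

**Lemma C.2.** *With probability at least $1-\delta$, for all $s$,*

$$\Gamma_s:=\sum_{t=1}^s\big(\ell_t(i_t)-\langle p_t,m_t\rangle\big)\le\frac{\log(e/\delta)}\eta+12\eta As.$$

*Proof.* Assume $2\eta A\le1$, since otherwise $\Gamma_s\le s$ suffices. Let $y_t=p_t/Q_t$. As $\eta\ge1/T$, we have $\sum_iy_t(i)\le A$. Define

$$\Phi_t=\langle y_t,m_t\rangle\in[0,A],\qquad X_t=\langle y_t,z_t-m_t\rangle.$$

By (2), $\Phi_{t+1}\ge e^{-7\eta}\langle y_t,z_t\rangle\ge\Phi_t+X_t-7\eta A$. Thus

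$$\sum_{t\le s}X_t\le A+7\eta As.\tag{3}$$

Let $Z_t=\ell_t(i_t)-\langle p_t,m_t\rangle-X_t$. Since $\mathbb E_tX_t=\langle p_t-\eta y_t,\ell_t-m_t\rangle$, we have $\mathbb E_tZ_t\le\eta A$.

Let $Y_t$ be the sum of $y_t(i)$ over the revealed arms. Then $|Z_t|\le1+Y_t$, $Y_t\le A$ and $\mathbb E_tY_t\le1$. Therefore $\eta Z_t\le1$ and $\mathbb E_tZ_t^2\le4A$. The inequality $e^x\le1+x+x^2$ for $x\le1$ now gives $\mathbb E_te^{\eta Z_t}\le e^{5\eta^2A}$.

By Ville's inequality, with probability at least $1-\delta$ we have $\sum_{t\le s}Z_t\le\log(1/\delta)/\eta+5\eta As$ for all $s$. Add (3) and use $A\le1/\eta$. ∎

**Proof of Theorem 4.2.** Add Lemma C.2 at level $\delta/2$, Lemma C.1 for each arm at level $\delta/(2K)$, and Lemma A.1 with $\sigma=0$. ∎

**Proof of Corollary 4.3.** Integrating the tail in Theorem 4.2 bounds the expected regret by $3(1+\log(6K))/\eta+15\eta AT$. Take $\eta=\sqrt{\log(6K)/(AT)}$. If this exceeds $1/2$, the trivial bound $T$ suffices.

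For unknown $A$, let $E=1+\lceil\log_2T\rceil$ and $\Lambda=\log(6KE/\delta)$. We may assume $T\ge4\Lambda$. In epoch $k=0,1,\dots$, run a fresh copy with $\eta_k=2^{-k}\sqrt{\Lambda/T}$. End the epoch when its observable sum $\Gamma$ exceeds $2\Lambda/\eta_k$. A completed epoch lasts more than $2\Lambda/\eta_k$ rounds. Hence there are at most $E$ epochs, and every rate used is at least $1/T$.

With probability at least $1-\delta$, both lemmas hold in all epochs with their logarithms at most $\Lambda$. Since $\eta_kT\le\Lambda/\eta_k$, the regret in epoch $k$ is then at most $8\Lambda/\eta_k$. By Lemma C.2, an epoch with $\eta_k^2\le\Lambda/(12AT)$ never ends. Summing the geometric series gives $32\sqrt{12AT\Lambda}$. ∎

## D Proof of Theorem 5.2

For (a), split the arms into $\alpha$ disjoint cliques, give equal losses within each clique, and apply Lemma A.3.

For (b) and (c) we may assume $K\ge20T$. Indeed, we can run the constructions for $\lfloor T/20\rfloor$ rounds, then freeze the graph and give zero losses. Part (a) covers $T<40$. After this reduction, the hypothesis of (c) implies $\alpha S^{3/2}\le T$.

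### D.1 Part (b)

Set

$$k=\lceil2\log_2T\rceil+4,\qquad n=\Big\lfloor\frac{\alpha-1}{12k^2\log(KT)}\Big\rfloor,$$

and first suppose $n\ge1$. We use only $T'=\min\{n(S+1),\lceil T/\sqrt k\rceil\}$ rounds, cut into at most $S+1$ blocks of length at most $n$. Afterwards the graph is frozen and losses are zero.

**Construction.** Let $J+k\sim\mathrm{Bin}(2k,1/2)$. For every polynomial $f$ of degree below $2k$,

$$\sum_j(-1)^j\binom{2k}{k+j}f(j)=0.$$

Hence the two parities of $J$ are equally likely, and the moments of $J^2$ of order below $k$ are the same under both. Also $\mathbb P(J=0\mid J\text{ even})=2\binom{2k}k4^{-k}\ge1/\sqrt k$.

Choose a special arm $v$ uniformly. Independently in each block, arm $v$ draws $J_v$ conditioned to be even, and every other arm $i$ draws $J_i$ conditioned to be odd. Each edge $a\to i$ with $a\ne i$ is then present independently with probability

$$\theta_i=J_i^2/(4nk^2)\le1/(4n).$$

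All losses are 1, except that $v$ has loss 0 in blocks with $J_v=0$. In the *null world*, $v$ is treated like every other arm.

**Indistinguishability.** Until $v$ is pulled, every observed loss is 1. The two worlds then differ only in the bits recording whether each distinct arm pulled in a block points to $v$. There are at most $n$ such bits per block, and they are i.i.d. given $\theta_v$.

A string $x\in\{0,1\}^n$ has probability $\mathbb E[\theta_v^{|x|}(1-\theta_v)^{n-|x|}]$. Summed over $x$, the absolute coefficients of $\theta_v^r$ total $\binom nr2^r$. Terms with $r<k$ agree in the two worlds. So the total variation distance between the two laws is at most

$$\tfrac12\sum_{r\ge k}\binom nr2^r(4n)^{-r}\le2^{-k}.$$

Couple the strings in all blocks. The probability that $v$ is pulled in the first $T'$ rounds is then at most $T'/K+T2^{-k}\le1/(2\sqrt k)$. The expected regret against $v$ is therefore at least $T'/(2\sqrt k)$.

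**Independence number.** Every $i\ne v$ has $\theta_i\ge1/(4nk^2)\ge3\log(KT)/(\alpha-1)$. The probability that some block contains $\alpha$ independent arms other than $v$ is at most

$$T\big(K(KT)^{-3}\big)^\alpha\le1/(4\sqrt k).$$

Discarding these outcomes leaves an admissible instance with regret at least $T'/(4\sqrt k)$. This proves (b) when $n\ge1$.

**The case $n=0$.** Here $\alpha=O(\log^3(KT))$. Use $T'=\min\{S+1,T\}$ rounds. In each round, the arms other than $v$ form a fresh uniformly random tournament, and $v$ points to all arms. A fair coin decides whether all other arms point to $v$ or none do. In the second case $v$ has loss 0. All other losses are 1.

Until $v$ is pulled, the feedback has the same law as for a random tournament on all arms with all losses 1. The regret is thus at least $T'(1/2-T'/K)\ge T'/4$. ∎

### D.2 Part (c)

By (a), we may assume $S\ge4$. Set

$$\Delta=\frac1{2\sqrt S},\qquad\mu=\frac12+\frac\Delta4,\qquad M=\Big\lceil\sqrt{T/(\alpha S^{3/2})}\Big\rceil,\qquad W=\lfloor T/M\rfloor.$$

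Then $M\alpha\le T$. Form cells $C_{j,c}$ for groups $j\le M$ and colors $c\le\alpha$, each with $\lfloor(K-1)/(M\alpha)\rfloor$ arms. The cells contain at least $19T$ arms in total. The remaining arms, of which there is at least one, are *safe*.

**The null world.** The graph is fixed. Each cell carries a uniformly random tournament. Every arm of $C_{j,c}$ points to every arm of $C_{j',c}$ for $j'>j$. Every arm points to all safe arms. We call this the *base graph*. Its independence number is $\alpha$.

Time is divided into $M$ windows of length $W$, after which all losses are $1/2$. In window $j$, losses are assigned as follows.

- An arm of group $j$ that has never been pulled is *fresh*. Its losses are independent Bernoulli$(\mu)$.
- Every other arm of groups $1,\dots,j$ is *spent* and has loss 1.
- Safe arms and arms of later groups have loss $1/2$.

**The world of arm $v\in C_{j,c}$.** Add edges from $v$ to all arms. A *probe* is a pull, during window $j$, of a fresh or spent arm of color $c$. At the start of window $j$, and again after each probe, the adversary draws an independent state.

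- *Normal*, with probability $1-2\Delta$: the base graph is used.
- *Shown*, with probability $\Delta$: all fresh arms of $C_{j,c}$ point to $v$.
- *Hidden*, with probability $\Delta$: no other fresh arm points to $v$, and $v$ has loss 0.

All other edges and losses follow the null rules. When a fresh arm is probed, the presence or absence of its edge to $v$ is written into the base graph.

The adversary *quits* when window $j$ ends, when $v$ is pulled, or after the $\lfloor S/2\rfloor$-th probe made in a non-normal state. It then freezes the graph and sets all losses to $1/2$.

The graph changes only when a non-normal state begins or ends, so at most $S$ times. Its independence number stays at most $\alpha$, because $v$ is adjacent to every arm.

**Few probes are made.** Suppose a policy has worst-case regret $R\le c_0\alpha MS$, where $c_0=1/2400$. In the null world, a spent pull costs $1/2$ and a fresh pull costs $\Delta/4$ against a safe arm.

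Let $\mathcal E_v$ be the event that, up to the end of window $j$:

- $v$ is not pulled;
- at most $20c_0S$ probes are spent arms;
- there are at most $40c_0S/\Delta$ probes in total.

Draw $v$ uniformly from the cells. In the null world, the expected numbers of spent probes and of all probes are at most $2R/(M\alpha)$ and $4R/(\Delta M\alpha)$. By Markov's inequality, $\mathcal E_v$ has null probability at least $1-\frac1{19}-\frac2{10}\ge0.7$.

**Few probes give little information.** For now, ignore the third quitting rule. Condition on all edges not incident to $v$. Stop the history at the end of window $j$, or just before the feedback of the first pull that violates $\mathcal E_v$.

Only probes have feedback that depends on the state, and each probe causes a new draw. So the current state is independent of the history and of earlier states. We compare the two worlds pull by pull.

- A fresh probe examines an edge that has not been examined before. It reveals $v$ with probability $(1-2\Delta)/2+\Delta=1/2$, and the revealed loss is Bernoulli$(\mu)$. This is the null law.
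- For a spent probe, the history determines whether $v$ is revealed, by the same rule in both worlds. The loss of $v$ has mean $\mu'=(1-\Delta)\mu$ instead of $\mu$. The KL divergence is at most $(\mu-\mu')^2/(\mu'(1-\mu'))\le2\Delta^2$.
- All other feedback has the null law.

By the chain rule, the stopped histories have divergence at most $2\Delta^2\cdot20c_0S=10c_0$. By Pinsker's inequality, $\mathcal E_v$ has probability at least $0.6$ in the world of $v$, on average over $v$.

The expected number of non-normal states among the first $\lfloor40c_0S/\Delta\rfloor$ is at most $80c_0S$. This number reaches $\lfloor S/2\rfloor\ge S/3$ with probability at most $0.1$. Now restore the third quitting rule. With probability at least $1/2$, window $j$ is completed with no earlier quitting and no pull of $v$.

**Regret.** Given the history, every arm other than $v$ has mean loss at least $1/2$. Arm $v$ has mean loss $\mu'\le1/2-\Delta/4$ in window $j$ before quitting, and $1/2$ at all other times. Hence $R\ge\Delta W/8$.

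Every policy therefore has worst-case regret at least

$$\min\{c_0\alpha MS,\ \Delta W/8\}\ge c_0\sqrt{\alpha T}\,S^{1/4}.\qquad∎$$

## E Proof of Theorem 5.3

Assume $2n\le T$, since otherwise the bound is trivial. Pad the last block with zero losses and an unchanged graph. There are at most $T/n$ blocks. Let $L_b$ be the sum of the loss vectors in block $b$.

**The search.** Consider a virtual search that always samples from $q_b(\cdot\mid U_j)$ and removes the revealed arms, without regard to $u$. It idles if $U_j$ is empty. Couple the real search to agree with it while $u\in U_j$, and write $x_j=q_b(U_j)$. Proposition 4.1(b), applied to $q_b(\cdot\mid U_j)$, gives

$$\mathbb Ex_{n+1}\le\Big(1-\frac1{2\alpha}\Big)^n\le\frac1T.\tag{4}$$

Comparison with an integral gives

$$\sum_j\frac{x_j-x_{j+1}}{x_j+1/T}\le\lambda.\tag{5}$$

Given the virtual set $U_j$, the real pull equals $i$ with probability

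$$x_j\,q_b(i\mid U_j)+q_b(i)\mathbf 1\{i\notin U_j\}=q_b(i).$$

The losses are fixed in advance, and $\tau_b$ is independent of the past. So the expected loss in block $b\ge2$ is

$$\tfrac12\,\mathbb E\langle q_b+q_{b-1},L_b\rangle.\tag{6}$$

**Stability.** We claim that $q_b\le2q_{b-1}$. This holds for $b=2$. If it holds for $b$, then (5) gives $\langle q_b,\hat L_b\rangle\le4n\lambda$. By Jensen's inequality, $q_{b+1}\le q_be^{4\eta n\lambda}\le2q_b$.

**Bias and variance.** Condition on $\tau_1,\dots,\tau_{b-1}$ and on the searches in blocks $1,\dots,b-2$. This determines both $q_{b-1}$ and $q_b$, while the search in block $b-1$ uses fresh randomness.

Condition further on the virtual search in block $b-1$. The real search carries out its step $j$ with probability $x_j$, and $\tau_b(j)$ is uniform on block $b$. Thus, for $i\in U_j\setminus U_{j+1}$, the conditional mean of $\hat L_b(i)$ is at most

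$$\frac{x_j}{x_j+1/T}\,L_b(i)\le L_b(i).$$

The left side is the exact mean if the graph is constant on blocks $b-1$ and $b$. For such blocks, stability, (4) and (5) give

$$\mathbb E\langle q_b,L_b-\hat L_b\rangle\le4n(\lambda+1)/T.$$

There are at most $2S+1$ other blocks, and each contributes at most $2n$. The same conditioning and (5) give $\mathbb E\langle q_b,\hat L_b^2\rangle\le8n^2\lambda$.

Finally, $q_{b-1}-q_b\le\eta q_{b-1}\hat L_{b-1}$ coordinatewise. Hence $\mathbb E\langle q_{b-1}-q_b,L_b\rangle\le4\eta n^2$.

Combining these bounds with (6) and Lemma A.1, we obtain

$$R_T^\pi\le\frac{\log K}\eta+6\eta n\lambda T+4n(S+1)+4(\lambda+1).$$

With our $\eta$, this is $O(\sqrt{n\lambda T\log K}+n\lambda\log K+nS)$. If the middle term exceeds the first, then the first exceeds $T$. The theorem follows. ∎

## F Proof of Theorem 5.4

Let $O_t(i)$ indicate that round $t$ is free and reveals $i$. Its conditional mean is

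$$P_t(i)=(1-\gamma)\sum_{a:\,i\in N_t(a)}p_t(a)>0.$$

We have $\mathbb E_tc_t(i)\le(1-w_t(i))\ell_t(i)$, $\hat\ell_t(i)\le2D/\gamma$, $\eta D/\gamma\le1$ and $1\le H\le h^*$. Put $G_{T+1}=G_T$.

### F.1 A high-probability event

Apply Lemma A.2 to $O_t(i)$ and, for the upper tail, to $\gamma\hat\ell_t(i)/(2D)$, for all arms and intervals. Apply it also to the two sequences defined in (iv) below, for all scans. These are at most $5KT^2$ inequalities, so all hold with probability at least $1-T^{-3}$. On this event we have four facts.

**(i) Stability.** On any interval of length at most $h^*$,

$$\eta\sum_t\hat\ell_t(i)\le\eta(4h^*+2D\Lambda/\gamma)=\log2.$$

Hence $p_s/2\le p_t\le2p_s$ whenever $|t-s|\le h^*$.

**(ii) Rarely observed arms have little weight.** Suppose $t>H$ and the graph is constant on $[t-H,t]$. This excludes at most $(S+1)H$ rounds. If $w_t(i)=0$, then $HP_t(i)/4-\Lambda<18\Lambda$. By Proposition 4.1(c) and $\gamma\le1/2$,

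$$\langle p_t,1-w_t\rangle\le304\,\alpha\Lambda/H.$$

**(iii) There are at most $2S$ resets.** A reset in round $t$ is caused by an arm $i$ whose last free observation was in round $s=t-H$, with $w_s(i)=1$. Suppose the graph is constant on $[s-H,t]\cap[1,T]$. Then $18\Lambda\le4HP_s(i)+\Lambda$. The number of free observations of $i$ in $(s,t]$ is thus at least $HP_s(i)/4-\Lambda>0$, which is a contradiction.

So the graph changed within the $2H$ rounds up to $t$. Resets are more than $H$ rounds apart, so each change accounts for at most two of them.

**(iv) Most arms have a valid witness.** Fix a scan of $[t-h,t-1]$ and let $p=p_{t-h}$. Let $U_s$ be the set of arms not revealed by kept rounds before $s$, and let $x_s=p(U_s)$. Let $\chi_s$ indicate that round $s$ is kept. Let $\xi_s=1-x_{s+1}/x_s$, with $\xi_s=0$ if $x_s=0$.

Until the scan stops, (i) and Proposition 4.1(b) give

$$\mathbb E_s\xi_s\ge x_s/(8\alpha),\qquad\mathbb E_s\chi_s\le2x_s.$$

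Suppose $x_t\ge1/T$. Since $x_t\le\exp(-\sum_s\xi_s)$, we have $\sum_s\xi_s\le\Lambda$. Lemma A.2 then gives $\sum_s\mathbb E_s\xi_s\le4\Lambda$ and $\sum_s\chi_s\le129\alpha\Lambda<n$. So the scan never stops early, and

$$hx_t\le\sum_sx_s\le32\alpha\Lambda.$$

This bound on $hx_t$ also holds if $x_t<1/T$. By (i), the arms missed by the scan have $p_t$-weight at most $64\alpha\Lambda/h$.

Let $b_t$ be the $p_t$-weight of arms that have no witness, or whose witness does not point to them in $G_t$. Let $a\ge0$ be largest such that $G_{t-a}=\dots=G_t$. Any arm revealed by a kept round of a scan with $h\le a$ has a valid witness. Thus $b_t\le128\alpha\Lambda/\min\{a,h^*\}$ when $a\ge1$. Summing over the at most $S+1$ constant stretches gives

$$\sum_tb_t=O\big(\alpha\Lambda^2(S+1)+\alpha\Lambda T/h^*\big).\tag{7}$$

The failure event changes each expectation below by $O(1)$.

### F.2 The comparator

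Fix an arm $i$ and drop it from the notation. Let $m'_t=m_t$ if the graph has not changed since the last free observation of $i$, and let $m'_t=0$ otherwise. A value is carried for at most $H$ rounds, so $\sum_t(m_t-m'_t)\le SH$.

Let $z'_t=O_tw_t\ell_t+(1-O_t)m'_t$, and let $\nu$ be $p_t$ conditioned on the in-neighbors of $i$. If $G_{t+1}=G_t$, then Jensen's inequality gives

$$\frac{P_t}{P_{t+1}}\le\sum_a\nu(a)e^{\eta\hat\ell_t(a)}\le e^\eta\big(1+2\eta\langle\nu,c_t\rangle\big).$$

If the graph changes, then $m'_{t+1}=0$. The vector $c_t$ vanishes in free rounds, and $z'_t=m'_t$ in all other rounds. Therefore, with

$$V_t=\frac{\mathbb E_tz'_t}{P_t}=w_t\ell_t-m'_t+\frac{m'_t}{P_t}\ge0,$$

we obtain

$$\mathbb E_t\frac{m'_{t+1}}{P_{t+1}}\le e^{-3\eta}\Big(V_t+2\eta\frac{m'_t}{P_t}\Big)\le e^{-3\eta}\big((1+2\eta)V_t+2\eta\big)\le V_t+2\eta.$$

Telescoping gives $\mathbb E\sum_tm'_t\le\mathbb E\sum_tw_t\ell_t+2\eta T$. Adding $c_t$ and $m_t-m'_t$, we get

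$$\mathbb E\sum_t\big(\hat\ell_t(i)-\ell_t(i)\big)\le SH+2\eta T.\tag{8}$$

### F.3 The learner

Let $y_t=p_t/(P_t+1/T)$ and $\Phi_t=\langle y_t,m_t\rangle$. By Proposition 4.1(d),

$$\sum_iy_t(i)\le A':=\min\{T,\ 4\alpha\log(1+T)\}.$$

If neither a change nor a reset occurs between $t$ and $t+1$, then $y_{t+1}\ge y_te^{-\eta\hat\ell_t}$. In that case

$$\Phi_{t+1}\ge\langle y_t,z_t\rangle-4\eta A'-\eta\langle y_t,\hat\ell_t\rangle.$$

Otherwise the same inequality holds after subtracting $A'$ on the right. We also have

$$\mathbb E_t\langle y_t,z_t-m_t\rangle\ge\langle p_t,w_t\ell_t-m_t\rangle-A'/T.$$

Telescoping and (iii) give

$$\mathbb E\sum_t\langle p_t,w_t\ell_t-m_t\rangle=O\big(\eta A'T+A'(S+1)\big).\tag{9}$$

For the remaining part of the loss,

$$\mathbb E_t\langle p_t,(1-w_t)\ell_t-c_t\rangle\le b_t,\qquad\mathbb E_t\ell_t(i_t)\le\langle p_t,\ell_t\rangle+\gamma.\tag{10}$$

### F.4 Total regret

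We have $\mathbb E_t\langle p_t,\hat\ell_t^2\rangle\le2+2(D/\gamma)\langle p_t,1-w_t\rangle$. Lemma A.1, fact (ii) and (7)–(10) give

$$R_T^\pi=O\Big(\frac{\log K}\eta+\eta\alpha\Lambda T+\frac{\eta D\alpha\Lambda T}{\gamma H}+\gamma T+(S+1)(H+\alpha\Lambda^2)+\frac{\alpha\Lambda T}{h^*}\Big).$$

Our parameters satisfy $D=O(\alpha\Lambda^2)$, $H\ge\rho/(2+2S)$ and $\alpha^2T^2(1+S)\le\rho^4$. They also satisfy $\rho\le1/\eta=O(\rho\Lambda^3)$. Every term is therefore $O(\rho\Lambda^4)$. ∎

## G Proofs of Theorems 6.1 and 6.2

**Proof of Theorem 6.1.** If $\eta=1/2$, the trivial bound $T$ suffices. Otherwise condition on the means and the graph. Split time into $M$ intervals, starting a new one whenever the arriving arm is strictly better than all earlier arms.

Apply Lemmas A.1 and C.1 to the best arm on each interval, using $p_r(i)\ge T^{-3}$. Apply Lemma C.2 once to the whole horizon. After integrating the tails, the conditional regret is

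$$O\big(M\log T/\eta+\eta\bar AT\big).$$

By exchangeability, arm $t$ starts a new interval with probability at most $1/t$. So $\mathbb EM\le\log(eT)$, and the choice of $\eta$ gives the bound. For similar arms, take $\bar A=\min\{T,1+1/\epsilon\}$. ∎

**Proof of Theorem 6.2.** Let $d=\lfloor1/(4\epsilon)\rfloor$ and $W=\lceil\sqrt{dT}\rceil$. For large $C$ we have $d\le W\le T/2$.

Losses equal their means. With probability $1/T$ an arm is *top*, with mean 0. Otherwise it is equally likely to be *medium*, with mean $1/2$, or *bad*. A bad arm has a uniform class $c\in\{0,\dots,d-1\}$ and mean $1-c\epsilon$. Two arms are then similar exactly when their means are equal.

Let $\mathbb P_0$ be the law given that no arm is top. This condition has probability at least $1/4$. Let $B$ be the expected number of bad pulls under $\mathbb P_0$. The expected number of rounds before a medium arm arrives is at most 1, so the regret is at least $(B-1)/16$. We are done if $B\ge dT/(48W)$, so assume otherwise.

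For $s\le T/2$, let $\mathbb P_s$ be the law given that arm $s$ is the only top arm. This condition has probability at least $1/(eT)$. Let $F_s$ be the event that, during $[s,s+W)$, the learner pulls arm $s$ or makes at least $d/2$ bad pulls.

Replace the top arm by a bad arm of uniformly random class. The two runs make the same choices up to and including the first pull, from round $s$ on, of arm $s$ or of that class. Fewer than $d/2$ classes are pulled in the window before the pull that triggers $F_s$. Hence

$$\mathbb P_s(F_s)\le2\,\mathbb P_0(F_s\mid s\text{ is bad})=4\,\mathbb P_0(F_s,\ s\text{ is bad}).$$

Each bad pull lies in at most $W$ windows. By Markov's inequality,

$$\sum_{s\le T/2}\mathbb P_s(F_s)\le4\big(B+2BW/d\big)\le12BW/d\le T/4.$$

Under $\mathbb P_s$, the regret outside $F_s$ is at least $W/2$. Therefore

$$R_T^\pi(\mathcal P)\ge\frac{\lfloor T/2\rfloor-T/4}{eT}\cdot\frac W2=\Omega\big(\sqrt{T/\epsilon}\big).\qquad∎$$
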